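# Modal-set estimation: minimax rates and the role of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal-set of a density on $\mathbb R^d$ is a connected set on which the density is locally maximal. Optimal estimation rates have been known only when this set is a point. We determine, up to logarithms, the minimax Hausdorff rate for modal-sets of every dimension $m<d$. For densities with $s$ derivatives in $L^p$ that fall off at least like the $\beta$-th power of the distance to the set, $\beta\ge\max(s,2)$, the rate is $n^{-\gamma}$ with

$$\gamma=\frac{\sigma}{\beta(2\sigma+d)+dm/p},\qquad \sigma=s-\frac{d-m}{p}>0 .$$

The lower bound rests on a moment-matching lemma for spatially dependent priors.

We also find exact conditions for consistency. For $1\le m<d$, an $m$-dimensional modal-set can be consistently estimated if and only if $sp>d-m$, so continuity alone is not enough. Its dimension and Betti numbers can be consistently estimated over a Denjoy–Carleman class if and only if that class is quasi-analytic.

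## 1 Introduction

The densest part of a distribution can be a curve or a surface as well as a point. Jiang and Kpotufe [1] called such local maxima *modal-sets* and gave a procedure, M-cores, that estimates them whatever their shape. Suppose that near a modal-set $M$ the density $f$ drops by at most $\operatorname{dist}(x,M)^\alpha$ and at least $\operatorname{dist}(x,M)^\beta$, up to constants. Then M-cores has Hausdorff error of order $n^{-\alpha/(\beta(2\alpha+d))}$, up to logarithms. They observed that this is optimal for a point-mode with $\alpha=\beta=2$.

This leaves open how hard it is to estimate the extended structures for which modal-sets were introduced. The bound does not involve the dimension $m$ of $M$. Yet a surface has far more data near it than a point does, and one might hope to gain by averaging along it.

Our main result is the minimax rate for each $m<d$ (Theorems 1 and 2). It has two consequences.

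First, averaging along $M$ gains at most a logarithmic factor. Over Hölder classes the minimax exponent is the same for all $m<d$, and the rate of M-cores is optimal for $\alpha<2\le\beta$. This holds even when $f$ is known to have a single modal-set that is a smooth disc.

Second, dimension does help when smoothness is measured in $L^p$ with $p<\infty$. The set where $f$ is badly approximated is then too small to cover an extended modal-set, and a new procedure exploits this. Take $d=3$, two derivatives in $L^2$, and quadratic decay. The analysis of [1] gives $n^{-1/16}$. The minimax rates are $n^{-1/16}$ for points, $n^{-2/23}$ for curves and $n^{-1/10}$ for surfaces. In $d=4$ there is no uniform rate for points, while curves are estimated at rate $n^{-1/24}$.

We then ask what is needed for consistency at each fixed density. The guarantee of [1] covers continuous densities, with a tuning parameter that depends on $f$. We show that this dependence cannot be removed: for $d\ge2$, no estimator is consistent for all continuous densities. The exact requirement is $sp>d-m$ (Theorem 3).

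Finally, a Hausdorff approximation does not tell us whether $M$ is a point, a ring or a surface. This cannot be learned even for $C^\infty$ densities. It can be learned for data observed with Gaussian noise, and the dividing line is quasi-analyticity (Theorem 4).

### Related Work

• Minimax theory for point-modes goes back at least to Tsybakov [2]. Optimal procedures based on nearest neighbors, histograms, persistence and sparse representations appear in [3, 4, 5, 6]. The closest work on general modal-sets is [1], and we reuse its top-down traversal of level-set graphs. Its successor Quickshift++ [7] targets cores at a fixed fraction of the peak height. We know of no earlier minimax lower bound for modal-sets of positive dimension.

Hausdorff rates for level sets [8] assume a full-dimensional target. Ridges [9] are defined through derivatives and need not be local maxima. Estimating a set of maximizers by a set of near-maximizers is standard in econometrics [10].

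• Our upper bound uses a classical principle of potential theory: a Sobolev function is well approximated outside a set of small Hausdorff content [11].

Our lower bound uses moment matching, usually applied to priors with independent coordinates [12, 13]. Here the prior must keep the modal-set connected, and its coordinates are dependent. We handle this with Barvinok's interpolation method [14] and Dobrushin's inductive argument for polymer models [15]. Hiding a signal along a random path appears in [16], by a different method.

• The negative halves of Theorems 3 and 4 are diagonal arguments of the kind used by Devroye and Lugosi [17]. The positive half of Theorem 4 combines homology inference from nested sets [18, 19] with the o-minimality theorem of Rolin, Speissegger and Wilkie [20].

## 2 Overview of Results

### 2.1 Basic Setup and Definitions

We observe $X_1,\dots,X_n$ i.i.d. from a continuous density $f$ on $\mathbb R^d$ that vanishes at infinity. Write $d_H$ for Hausdorff distance and $B(M,t)=\{x:\operatorname{dist}(x,M)\le t\}$. Constants $c,C$ may change from line to line and never depend on $n$.

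**Definition 1.** A connected set $M$ is a **modal-set** [1] if $f$ equals a constant $f_M$ on $M$ and $f<f_M$ on $B(M,t)\setminus M$ for some $t>0$. We call $f$ **unimodal** if $\{f\ge\lambda\}$ is connected for every $0<\lambda\le\max f$. Its only modal-set is then its set of maximizers. The class of unimodal densities is $\mathcal U$.

**Definition 2.** For $s>0$ and $1\le p\le\infty$, let $\ell=\lfloor s\rfloor+1$ and

$$|f|_{s,p}=\sup_{y\ne0}|y|^{-s}\|\Delta_y^\ell f\|_p ,$$

where $\Delta^\ell_y$ is the $\ell$-th difference with step $y$. Let $\mathcal B$ be the class of continuous densities supported in $B(0,L)$ with $\|f\|_\infty\le L$ and $|f|_{s,p}\le L$. Here $L\ge1$.

This is the seminorm of the Besov space $B^s_{p,\infty}$. It is finite on the Sobolev space $W^{s,p}$, and $p=\infty$ gives the Hölder–Zygmund classes.

We measure dimension by the **Hausdorff content**

$$\mathcal H^m(A)=\inf\Big\{\sum_i t_i^m:\ A\subset\bigcup_iB(x_i,t_i)\Big\}.$$

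It is subadditive and does not increase under orthogonal projection. On $\mathbb R^m$ it dominates a multiple of Lebesgue measure. A nonempty set has $\mathcal H^0\ge1$.

**Definition 3.** Let $m\in\{0,\dots,d\}$ and $\beta>0$. A modal-set $M$ is **$m$-regular** if the following hold.

- *Thickness:* $\mathcal H^m(M\cap B(x,t))\ge t^m/L$ for all $x\in M$ and $0<t\le1/L$.
- *Decay:* $f_M-f(x)\ge\operatorname{dist}(x,M)^\beta/L$ for all $x\in B(M,1/L)$.

Let $\mathcal F_m$ be the class of $f\in\mathcal B\cap\mathcal U$ whose modal-set is $m$-regular.

**Remark 1.** Thickness asks for no smoothness of $M$. It is vacuous for $m=0$. For large $L$ it holds for any finite union of compact Lipschitz manifolds of dimension at least $m$. For $m=1$ and $L\ge2$, connectedness gives it whenever $\operatorname{diam}M\ge2/L$.

Throughout, $\sigma=s-(d-m)/p$. When $\sigma>0$ we define $\gamma=\gamma_m$ by

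$$\frac1\gamma=2\beta+d\,\frac{\beta+m/p}{\sigma}. \tag{1}$$

### 2.2 Estimating Modal-sets

For $h$ a power of $2$, let $\Pi_h$ be the $L^2$ projection onto functions that are polynomials of degree less than $\ell$ on each half-open dyadic cube of side $h$. Let $\hat f$ be the usual estimate of $\Pi_hf$, in which each basis coefficient is replaced by its sample mean.

When $sp\le d$, no choice of $h$ makes $\hat f$ accurate in sup-norm uniformly over $\mathcal B$. We therefore score each location by the highest level that $\hat f$ reaches on a nearby set of substantial $m$-dimensional content. For a large constant $C_0$, put

$$r=(\log n/n)^{\gamma},\qquad \epsilon=C_0r^\beta,\qquad R=3r+(8L\epsilon)^{1/\beta}.$$

Let $h$ be the largest power of $2$ not exceeding $r^{(\beta+m/p)/\sigma}$.

**Algorithm 1.**

1. Take as vertices the points of $(r/\sqrt d)\mathbb Z^d\cap B(0,L+1)$. Give a vertex $v$ the score
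$$F(v)=\sup\Big\{\lambda:\ \mathcal H^m\big(B(v,2r)\cap\{\hat f\ge\lambda\}\big)\ge\frac{r^m}{2L}\Big\}.$$
2. Let $G(\lambda)$ be the graph on $\{v:F(v)\ge\lambda\}$ that joins vertices at distance at most $R$.
3. Visit the vertices by decreasing score, breaking ties in a fixed order. Output the component of $v$ in $G(F(v)-4\epsilon)$ whenever it contains no earlier vertex.

The consistency results use a simpler estimate with no inputs. Let $\tilde f$ be the histogram on dyadic cubes of volume $\asymp n^{-1/4}$, and let $\tau=e^{-\sqrt{\log n}}$. Define $\widetilde M$ as the closure of the union of the occupied cubes on which $\tilde f\ge\max\tilde f-2\tau$.

### 2.3 Rates and Consistency Results

**Main theorems.** The first two theorems identify the minimax risk

$$\mathfrak R_n=\inf_{\widehat M}\sup_{f\in\mathcal F_m}\mathbb E\,d_H(\widehat M,M).$$

**Theorem 1 (Upper bound).** *Let $0\le m\le d$, $\beta>0$ and $\sigma>0$. For all large $n$ and every $f\in\mathcal B$, the following holds with probability at least $1-1/n$. For every $m$-regular modal-set $M$ of $f$, Algorithm 1 outputs a set $\widehat M$ with*

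$$d_H(\widehat M,M)\le R\le C(\log n/n)^\gamma .$$

*If $f\in\mathcal F_m$, this set is the first output.*

**Theorem 2 (Lower bound).** *Let $0\le m\le d-1$, $\beta\ge\max(s,2)$ and $L\ge L_0(d,s,p,\beta)$. If $\sigma>0$, then for all large $n$*

$$\mathfrak R_n\ge n^{-\gamma}(\log n)^{-C}.$$

*If $\sigma\le0$, then $\inf_n\mathfrak R_n>0$. Both bounds remain true when $M$ is known to be a smooth $m$-dimensional disc (a point if $m=0$).*

**Remark 2.** For $0<s-d/p<2$, the Besov embedding lets one apply [1] with $\alpha=s-d/p$, which gives the exponent $\gamma_0$. If $p=\infty$, then $\gamma_m=\gamma_0$ for all $m$. If $p<\infty$ and $\beta\ge s$, then $\gamma_m$ increases strictly with $m$.

**Remark 3.** For $\beta\ge s$ the dimension need not be known. The classes $\mathcal F_m$ decrease with $m$, because $\mathcal H^{m'}\ge(\mathcal H^m)^{m'/m}$ for $0<m'<m$. So Lepski's rule applies. Run Algorithm 1 with a common $C_0$ for each $m$ with $\sigma>0$, obtaining first outputs $\widehat M_m$ and nonincreasing radii $R_m$. Select the largest $m$ with $d_H(\widehat M_m,\widehat M_{m'})\le2R_{m'}$ for all smaller $m'$. If $f\in\mathcal F_m$, then $m$ passes this test with probability at least $1-(d+1)/n$, and the selected set has error at most $3R_m$.

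We now drop the decay condition and ask only for convergence at each fixed density.

**Theorem 3 (Consistency).** *Let $1\le m\le d-1$.*

*(a) Let $sp>d-m$, and let $f\in\mathcal U$ have $|f|_{s,p}<\infty$. Suppose that $M$ is a point, or that $\mathcal H^m(M\cap B(x,t))>0$ for all $x\in M$ and $t>0$. Then $d_H(\widetilde M,M)\to0$ almost surely.*

*(b) Let $sp\le d-m$. Every estimator fails to converge in probability at some compactly supported $f\in\mathcal U$ with $|f|_{s,p}<\infty$ whose modal-set is a flat $m$-dimensional disc.*

Every modal-set satisfies the hypothesis of (a) with $m=1$. So for $d\ge2$, a modal-set of arbitrary shape can be consistently estimated exactly when $sp>d-1$.

For the last result, let $1=W_0\le W_1\le\cdots$ be a log-convex sequence with $W_{j+1}\le C^{j+1}W_j$. Let $\mathcal U_W$ consist of those $f\in\mathcal U$ that are smooth on a neighborhood of $M$ and satisfy there

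$$|\partial^\alpha f|\le C_f^{|\alpha|+1}\,|\alpha|!\,W_{|\alpha|}\quad\text{for all multi-indices }\alpha .$$

This Denjoy–Carleman class is **quasi-analytic** when $\sum_{j\ge1}W_{j-1}/(jW_j)=\infty$.

Put $t_n=1/\log n$, and let $\mathcal N(A,t)$ be the number of balls of radius $t$ needed to cover $A$. Let $\tilde m$ be the integer nearest to $\log\mathcal N(\widetilde M,2t_n)/\log(1/t_n)$. Let $\tilde b_i$ be the rank of the map $H_i(\widetilde M)\to H_i(B(\widetilde M,t_n))$, with homology over a fixed field.

**Theorem 4 (Dimension and topology).** *Let $d\ge2$.*

*(a) If the class is quasi-analytic, then for every $f\in\mathcal U_W$, almost surely for all large $n$, $\tilde m$ is the Hausdorff dimension of $M$ and the $\tilde b_i$ are its Betti numbers.*

*(b) Otherwise, neither the dimension nor the Betti numbers of $M$ have an estimator that is consistent on $\mathcal U_W$.*

**Remark 4.** Part (a) covers analytic densities, and hence any signal plus independent nondegenerate Gaussian noise. Part (b) covers the Gevrey classes $W_j=(j!)^a$, $a>0$. The positive halves of Theorems 3 and 4 use unimodality only to identify $M$ with the set of maximizers. They apply to any modal-set once the histogram is restricted to a neighborhood that isolates it.

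## 3 Analysis Overview

The upper bound comes from the following approximation estimate, proved in Appendix A.

**Lemma 1 (Exceptional set).** *Let $f$ be continuous, $\sigma>0$, and $E=\{|f-\Pi_hf|>\epsilon\}$. If $p<\infty$, then*

$$\mathcal H^m(E)\le\big(C|f|_{s,p}\,h^\sigma/\epsilon\big)^p .$$

*If $p=\infty$, then $E$ is empty once $\epsilon\ge C|f|_{s,\infty}h^s$.*

To locate $M$ within $r$ we need to resolve levels to $\epsilon\asymp r^\beta$. We also need $\mathcal H^m(E)\lesssim r^m$, so that $E$ cannot cover a piece of $M$ of size $r$. Controlling the noise requires $n\epsilon^2h^d\gtrsim\log n$. These three relations give (1).

Most of the work is in Theorem 2. Erasing a piece of size $r$ from a ridge of width $h$ changes $f$ on about $(r/h)^m$ cubes. A test between two fixed densities can pool those cubes, so a two-point argument on this ridge loses a power of $n$. We proceed as follows.

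- *Random position.* The crest of the ridge moves sideways at random, on the scale $h$.
- *Hidden height.* We superpose a weak, rapidly oscillating ripple that moves with the crest. Reversing its sign lowers the crest but changes no low-order moment of the random density.
- *Indistinguishability.* Equal moments imply nearly equal laws for the data, although neighboring cubes are dependent.

The last step is the following general lemma, proved in Appendix C.

**Lemma 2 (Moment matching under dependence).** *Let $\Lambda\subset\mathbb Z^m$ have $N$ elements, and let $(Q_j)_{j\in\Lambda}$ be disjoint measurable sets. Let $g\ge0$ be integrable with $\int_{Q_j}g\le\mu$ for all $j$, where $\mu\ge1$. Let $k\ge1$, and let $\phi_0,\phi_1$ be random functions that vanish outside $\bigcup_jQ_j$ and satisfy the following.*

1. *$|\phi_b|\le\eta$.*
2. *The restrictions of $\phi_b$ to $\bigcup_{j\in A}Q_j$ and $\bigcup_{j\in A'}Q_j$ are independent whenever $A$ and $A'$ are at $\ell^\infty$-distance at least $2$.*
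3. *$\mathbb E\,\phi_0(x_1)\cdots\phi_0(x_i)=\mathbb E\,\phi_1(x_1)\cdots\phi_1(x_i)$ for all $i\le k$ and all $x_1,\dots,x_i$.*

*Let $\mathbb P_b$ be the law of a Poisson process with the random intensity $g(1+\phi_b)$. There is $c_m>0$, depending only on $m$, such that $k\eta\sqrt\mu\le c_m$ implies*

$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le201\,N2^{-k}.$$

*Proof idea.* Replace $\phi_b$ by $z\phi_b$ for complex $z$. The two mixture likelihoods become analytic functions of $z$ that agree to order $k$ at $0$. With high probability neither vanishes on $|z|\le2$. The Schwarz lemma then shows that their logarithms nearly agree at $z=1$.

**Conclusion.** The dimension of a modal-set sets both its optimal rate and the regularity needed for consistency. It can be exploited without being known, although it cannot in general be estimated. We leave open the exact logarithmic factor, and lower bounds for $m=d$ or $\beta<\max(s,2)$. We make no claim about pruning the additional outputs of Algorithm 1.

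## References

[1] H. Jiang and S. Kpotufe. Modal-set estimation with an application to clustering. *AISTATS*, 2017. arXiv:1606.04166.

[2] A. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problemy Peredachi Informatsii*, 1990.

[3] S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. *NIPS*, 2014.

[4] E. Arias-Castro, W. Qiao and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.*, 2022.

[5] H. Henneuse. Persistence-based modes inference. arXiv:2407.15449.

[6] K. Sinha and C. Tosh. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175.

[7] H. Jiang, J. Jang and S. Kpotufe. Quickshift++: provably good initializations for sample-based mean shift. *ICML*, 2018.

[8] A. Singh, C. Scott and R. Nowak. Adaptive Hausdorff estimation of density level sets. *Ann. Statist.*, 2009.

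[9] C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Nonparametric ridge estimation. *Ann. Statist.*, 2014.

[10] V. Chernozhukov, H. Hong and E. Tamer. Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 2007.

[11] D. Adams and L. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[13] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[14] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[15] R. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2*, 177, 1996.

[16] E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.

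[17] L. Devroye and G. Lugosi. Almost sure classification of densities. *J. Nonparametr. Stat.*, 2002.

[18] D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 2007.

[19] O. Bobrowski, S. Mukherjee and J. Taylor. Topological consistency via kernel estimation. *Bernoulli*, 2017.

[20] J.-P. Rolin, P. Speissegger and A. Wilkie. Quasianalytic Denjoy–Carleman classes and o-minimality. *J. Amer. Math. Soc.*, 2003.

[21] R. DeVore and V. Popov. Interpolation of Besov spaces. *Trans. Amer. Math. Soc.*, 1988.

[22] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

[23] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[24] M. Coste. *An Introduction to O-minimal Geometry*. Pisa, 2000.

[25] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

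## A Supporting lemmas

We use two standard facts about Besov spaces (see [21]). The first is the Jackson inequality $\|f-\Pi_hf\|_p\le C|f|_{s,p}h^s$. The second is that, for $f\in L^p$, finiteness of $|f|_{s,p}$ does not depend on the order $\ell>s$ of the differences.

**Proof of Lemma 1.** For $p=\infty$ this is the Jackson inequality, so let $p<\infty$. Put $h_i=2^{-i}h$ and $f_i=\Pi_{h_i}f-\Pi_{h_{i-1}}f$ for $i\ge1$. The projections are local, reproduce constants and are uniformly bounded on $L^\infty$. By continuity, $f-\Pi_hf=\sum_if_i$ at every point.

The function $f_i$ is a polynomial on each dyadic cube $Q$ of side $h_i$. Equivalence of norms on polynomials gives

$$\sum_Qh_i^d\sup_Q|f_i|^p\le C\|f_i\|_p^p\le C|f|_{s,p}^p\,h_i^{sp}.$$

Let $\epsilon_i=c2^{-i\sigma/2}\epsilon$, with $c$ chosen so that $\sum_i\epsilon_i=\epsilon$. Then $E\subset\bigcup_i\{|f_i|>\epsilon_i\}$. The $i$-th set is covered by at most $C|f|_{s,p}^ph_i^{sp-d}\epsilon_i^{-p}$ cubes of side $h_i$. Since $sp-d+m=\sigma p$,

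$$\mathcal H^m(E)\le C|f|_{s,p}^p\sum_ih_i^{\sigma p}\epsilon_i^{-p}\le\big(C|f|_{s,p}h^\sigma/\epsilon\big)^p.\qquad\square$$

The constructions below use two smooth radial functions, in any dimension. Both take values in $[0,1]$ and are nonincreasing in the radius.

- $\psi$ has support $B(0,2)$, and $\{\psi=1\}=B(0,1)$.
- $S$ has support $B(0,1)$, and $S(x)=1-|x|^2$ near $0$.

Write $s=j+\alpha$ with $j$ an integer and $0<\alpha\le1$. Call a function $G$ **$t$-smooth** if $G(t\,\cdot)$ has $C^{j,\alpha}$ norm $O(1)$. This property is preserved by sums, products, composition with a fixed smooth outer function, and decreasing $t$. For $\beta\ge s$, the functions $|x|^\beta$ and $y_+^\beta$ are locally $C^{j,\alpha}$.

**Lemma 3.** *If $G$ is $t$-smooth and supported on a set of volume $V$, then $|G|_{s,p}\le Ct^{-s}V^{1/p}$.*

**Proof.** The difference $\Delta_y^\ell G$ is bounded by $C(|y|/t)^s$ and supported on a set of volume at most $(\ell+1)V$. $\square$

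## B Theorem 1

**Noise.** The orthonormal basis polynomials on a cube of side $h$ are bounded by $Ch^{-d/2}$ and have variance at most $L$ under $f$. By Bernstein's inequality and a union bound, for $\epsilon\le1$,

$$\mathbb P\big(\|\hat f-\Pi_hf\|_\infty>\epsilon\big)\le Ch^{-d}\exp(-cn\epsilon^2h^d).$$

By (1), $n\epsilon^2h^d\ge2^{-d}C_0^2\log n$ and $h^{-d}\le Cn$. For large $C_0$ the probability is therefore at most $1/n$. We work on the complementary event.

**Scores.** Since $h^\sigma\le r^{\beta+m/p}$, Lemma 1 gives $\mathcal H^m(E)<r^m/(2L)$ for large $C_0$. Off $E$ we have $|\hat f-f|\le2\epsilon$. A set of content at least $r^m/(2L)$ must contain a point outside $E$, so every vertex satisfies

$$F(v)\le\max_{B(v,2r)}f+2\epsilon. \tag{2}$$

Let $M$ be $m$-regular and $\operatorname{dist}(v,M)\le r$. Thickness and subadditivity show that $(M\cap B(v,2r))\setminus E$ has content at least $r^m/(2L)$. Hence

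$$F(v)\ge f_M-2\epsilon\quad\text{whenever }\operatorname{dist}(v,M)\le r. \tag{3}$$

**Identification.** Take $n$ so large that $R\le1/(4L)$. Let $V_M$ be the set of vertices in $B(M,1/(2L))$, and let $v$ be the earliest of them. By (2) and (3), $|F(v)-f_M|\le2\epsilon$. Put

$$\widehat M=\{v'\in V_M:F(v')\ge F(v)-4\epsilon\}.$$

By (3), $\widehat M$ contains every vertex within $r$ of $M$, and each point of $M$ has such a vertex within $r$. By (2), each $v'\in\widehat M$ is within $2r$ of a point of $B(M,1/L)$ where $f\ge f_M-8\epsilon$. Decay then gives $\operatorname{dist}(v',M)\le R-r$. Thus $d_H(\widehat M,M)\le R$.

Since $M$ is connected, the vertices within $r$ of $M$ are connected by edges of length at most $2r$. Every other vertex of $\widehat M$ is within $R$ of one of them. No edge leads from $\widehat M$ out of $V_M$, because $2R\le1/(2L)$. So $\widehat M$ is the component of $v$ in $G(F(v)-4\epsilon)$. It contains no earlier vertex, and it is output.

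Finally let $f\in\mathcal F_m$. Decay and connectedness of the level sets give $f\le f_M-(4L)^{-\beta}/L$ outside $B(M,1/(4L))$. By (2), for large $n$ the vertex $v$ is the earliest of all. $\square$

## C Lemma 2

Fix a point configuration $\mathbf X$, and let $\mathbb E_b$ denote expectation over $\phi\sim\phi_b$ with $\mathbf X$ held fixed. For $z\in\mathbb C$ and $A\subset\Lambda$ define

$$1+y_j(z)=e^{-z\int_{Q_j}g\phi}\prod_{X\in\mathbf X\cap Q_j}(1+z\phi(X)),\qquad Z_A^b(z)=\mathbb E_b\prod_{j\in A}(1+y_j(z)).$$

These are entire functions, with $Z^b_A(0)=1$. The value $Z_\Lambda^b(1)$ is the density of $\mathbb P_b$ with respect to the Poisson process of intensity $g$.

The $i$-th Taylor coefficient of $\prod_j(1+y_j)$ is an integral of $\phi(x_1)\cdots\phi(x_i)$ against a finite signed measure that does not depend on $\phi$. By condition 3,

$$Z^0_\Lambda(z)-Z^1_\Lambda(z)=O(z^{k+1})\quad\text{as }z\to0. \tag{4}$$

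Put $q=2^m$, $\nu=3^m$ and $\theta=1/(3\nu^22^\nu)$. Choose $c_m$ so that $8qc_m\le1$ and $e^{8qc_m}-1\le\theta^q$. Let $\kappa=\eta\sqrt\mu$, so that $\eta\le\kappa\le c_m/k\le1/8$.

**Step 1: the local factors are small.** Define

$$V_j=\sum_{X\in\mathbf X\cap Q_j}\phi(X)-\int_{Q_j}g\phi,\qquad T_j=\eta^2\,|\mathbf X\cap Q_j|,\qquad Y_j=2|V_j|+4T_j .$$

Since $|\log(1+a)-a|\le|a|^2$ for $|a|\le1/2$, we have $|y_j(z)|\le e^{Y_j}-1$ for all $|z|\le2$.

Fix $\phi$, and let $\mathbf X$ be Poisson with intensity $g(1+\phi^*)$, where $|\phi^*|\le\eta$. For $\lambda=\pm1/\kappa$ we have $|\lambda\phi|\le1$, so

$$\log\mathbb Ee^{\lambda V_j}=\int_{Q_j}g\big[(1+\phi^*)(e^{\lambda\phi}-1)-\lambda\phi\big]\le\mu\eta^2(|\lambda|+2\lambda^2)\le3 .$$

Similarly $\log\mathbb Ee^{T_j/\kappa}\le2\mu(e^{\eta^2/\kappa}-1)\le4$. As $Y_j\le8\max(|V_j|,T_j)$, it follows that $\mathbb Ee^{Y_j/(8\kappa)}\le2e^3+e^4\le100$.

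Now average over $\phi^*\sim\phi_0$ and an independent $\phi\sim\phi_b$, and apply Markov's inequality. Outside a set of configurations of $\mathbb P_0$-probability at most $200Ne^{-k}$,

$$\mathbb E_be^{Y_j/(8\kappa)}\le e^k\quad\text{for all }j\text{ and }b.$$

Call such a configuration *good*. For a good configuration and $|z|\le2$, Jensen's inequality gives

$$\mathbb E_b|y_j(z)|^q\le\mathbb E_be^{qY_j}-1\le e^{8q\kappa k}-1\le\theta^q .$$

Split $\Lambda$ into $q$ classes by the parities of the coordinates. Within a class the $y_j$ are independent, by condition 2. Hölder's inequality across the classes yields

$$\Big|\mathbb E_b\prod_{j\in\Gamma}y_j(z)\Big|\le\theta^{|\Gamma|}\quad\text{for every }\Gamma\subset\Lambda. \tag{5}$$

**Step 2: there are no zeros.** Fix a good configuration, $b$, and $|z|\le2$. We claim that

$$Z_A\ne0\quad\text{and}\quad|Z_A/Z_{A\setminus\{j\}}-1|\le1/2\qquad\text{for all }j\in A\subset\Lambda. \tag{6}$$

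We use induction on $|A|$, starting from $Z_\emptyset=1$. Call two sites adjacent if their $\ell^\infty$-distance is $1$. Let $\bar\Gamma$ be $\Gamma$ together with its neighbors, so that $|\bar\Gamma|\le\nu|\Gamma|$.

Expand the product defining $Z_A$ as a sum over subsets of $A$. Group the subsets containing $j$ by the connected component $\Gamma$ of $j$. Condition 2 gives

$$Z_A=Z_{A\setminus\{j\}}+\sum_{\substack{j\in\Gamma\subset A\\ \Gamma\text{ connected}}}\Big(\mathbb E_b\prod_{i\in\Gamma}y_i\Big)Z_{A\setminus\bar\Gamma}.$$

By induction, $|Z_{A\setminus\bar\Gamma}|\le2^{\nu|\Gamma|}|Z_{A\setminus\{j\}}|$. There are at most $\nu^{2i}$ connected sets of size $i$ containing $j$, since each is traced by a walk around a spanning tree. By (5),

$$|Z_A/Z_{A\setminus\{j\}}-1|\le\sum_{i\ge1}(\nu^22^\nu\theta)^i=1/2 .$$

This proves (6).

**Step 3: interpolation.** Write $Z^b_\Lambda$ as a product of $N$ ratios as in (6), and add their principal logarithms. This gives an analytic logarithm of $Z_\Lambda^b$ on $|z|<2$ that vanishes at $0$ and has modulus at most $N$. By (4), the difference of the two logarithms is $O(z^{k+1})$. The Schwarz lemma gives

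$$|\log Z_\Lambda^0(1)-\log Z^1_\Lambda(1)|\le N2^{-k}$$

for every good configuration. Therefore

$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)=\int\Big(1-\frac{Z^1_\Lambda(1)}{Z^0_\Lambda(1)}\Big)_+d\mathbb P_0\le200Ne^{-k}+N2^{-k}.\qquad\square$$

## D Theorem 2

The parameters $r,h,\epsilon$ are chosen afresh in this appendix.

### D.1 Reduction to testing

Fix a smooth nonincreasing $\Phi:[0,\infty)\to[0,1]$ with $\Phi(t)=1-t$ for $t\le1/2$ and $\Phi(t)=0$ for $t\ge1$. For $b\in\{0,1\}$ we construct a possibly random function $D_b\ge0$, and put

$$g_b=\Phi(D_b),\qquad M_b=\{D_b=0\}.$$

Every realization of $g_b$ will be supported in a fixed ball and have $\int g_b\ge c_1>0$. We verify three properties.

- **(P1)** With probability tending to one, the sublevel sets of $D_b$ are connected, $M_b$ is thick, $D_b\ge c\operatorname{dist}(\cdot,M_b)^\beta$, and $|g_b|_{s,p}\le C$. Consequently $g_b/\int g_b\in\mathcal F_m$ for $L\ge L_0$.
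- **(P2)** $d_H(M_0,M_1)\ge cr$ for any two such realizations.
- **(P3)** The Poisson processes with random intensities $2ng_b/c_1$, $b=0,1$, have laws at total variation distance $o(1)$.

These imply $\mathfrak R_n\ge cr$ for large $n$. Indeed, the process has at least $n$ points with probability tending to one. Given $g_b$, a random choice of $n$ of them is an i.i.d. sample from $g_b/\int g_b$. By (P1) and (P2), an estimator with maximal risk $o(r)$ along a subsequence would determine $b$ with vanishing error probability. This contradicts (P3).

### D.2 The construction

Sections D.2–D.4 treat the main case: $m\ge1$, $\sigma>0$ and $\beta+m/p>s$. For a large constant $C_1$ put

$$r=n^{-\gamma}(\log n)^{-C_1},\quad k=\lceil\log^2n\rceil,\quad K=2^{m+6}k^2,\quad\epsilon=4K^2(2r)^\beta,\quad h^\sigma=K^s\epsilon\,r^{m/p}.$$

Since $\beta+m/p>s\ge\sigma$, we have $h/r\to0$ and $\epsilon r^{m/p-s}\to0$. In particular $h^\beta\le\epsilon$ for large $n$. Write $x=(u,w)\in\mathbb R^m\times\mathbb R^{d-m}$, and let $e_1$ be the first coordinate vector.

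**Two discs.** Choose $c_0\in(0,1]$ with $c_0|\nabla S|\le1/2$. Define

$$\rho_b(x)=|u|-1+b\,c_0\,r\,S\Big(\frac{x-e_1}r\Big),\qquad A_b(u)=\rho_b(u,0)_+^\beta,\qquad U_b=\{A_b=0\}.$$

Thus $U_0$ is the unit disc and $U_1$ is that disc with a dent at $e_1$. The function $\rho_b$ is $3/2$-Lipschitz and increases at rate at least $1/2$ along rays in $u$. Hence

$$\operatorname{dist}(u,U_b)\le2A_b(u)^{1/\beta},\qquad\operatorname{dist}(e_1,U_1)\ge2c_0r/3. \tag{7}$$

Also, for $u\in U_b$ and $t\le1/4$, the set $U_b\cap B(u,t)$ contains a ball of radius $t/6$. This is clear if $|u|\le1/2$. Otherwise, center the ball at distance $t/2$ from $u$ towards the origin.

Put $\chi=(A_1-A_0)/(2\epsilon)$. This function is $r$-smooth, supported in $B(e_1,r)$, and satisfies $0\le K^2\chi\le1/8$.

**The random crest.** Let $(\xi_j)_{j\in\mathbb Z^m}$ be i.i.d. with density proportional to $(\sin(20t)/(20t))^{2k}$. Their characteristic function vanishes outside $[-40k,40k]$. Since $\int(\sin t/t)^{2k}dt\ge k^{-1/2}$ and $\int_{|t|>2}t^{-2k}dt\le4^{1-k}$,

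$$\mathbb P(|\xi_j|>1/10)\le4^{1-k}\sqrt k .$$

Fix a smooth $\vartheta\ge0$ supported in $[-1,1]^m$ with $\sum_j\vartheta(\cdot-j)=1$. Set

$$\xi(u)=\sum_{j:\,|hj-e_1|\le2r}\xi_j\,\vartheta(u/h-j),\qquad\zeta(u)=\psi\Big(\frac{u-e_1}{3r}\Big).$$

For large $n$, the weights in $\xi(u)$ sum to one wherever $\chi(u)\ne0$, and $\xi=\chi=0$ wherever $\zeta<1$. The sum has at most $n^C$ terms. So the event $\Omega$ that all its coefficients satisfy $|\xi_j|\le1/10$ has probability tending to one.

**The profile.** Write $\omega=w/h=(\omega_1,\omega')\in\mathbb R\times\mathbb R^{d-m-1}$ and $v=\omega_1-\xi(u)$. Define

$$P_b=1-\cos v+|\omega'|^2+\chi(u)\big(1-(-1)^b\cos Kv\big),$$

$$D_b=A_0(u)+(1-\zeta)|w|^\beta+\zeta\Big\{\psi(\omega)\,\epsilon P_b+(1-\psi(\omega))\big(7\epsilon+|w|^\beta\big)\Big\}. \tag{8}$$

The hypotheses differ only in the sign of the ripple $\cos Kv$. For every realization, $0\le P_b\le7$ on $|\omega|\le2$.

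Let $D_*=A_0(u)+|w|^\beta$. Where $\zeta\psi(\omega)\ne0$, both $D_b$ and $D_*+7\epsilon\zeta$ lie in $[0,1/2]$, on which $\Phi$ is affine. Therefore

$$g_b=\Phi(D_*+7\epsilon\zeta)+\zeta\,\psi(\omega)\big(7\epsilon+|w|^\beta-\epsilon P_b\big). \tag{9}$$

### D.3 Properties (P1) and (P2)

We work on $\Omega$. Let $\omega^*(u)=(\xi(u),0)$ and $w^*=h\omega^*$. The map $w^*$ is smooth and $C$-Lipschitz. On its graph,

$$D_b(u,w^*(u))=A_0(u)+2b\epsilon\chi(u)=A_b(u). \tag{10}$$

For $|\omega|\le2$ we have $|v|\le2.1$, so $\sin v/v\ge0.4$. Since $K^2\chi\le1/8$,

$$\tfrac14\le\frac{\partial_vP_b}{v}\le2,\qquad\text{and hence}\qquad P_b(\omega)-P_b(\omega^*)\ge\tfrac18|\omega-\omega^*|^2. \tag{11}$$

**Unimodality.** Fix $u$. On $1\le|\omega|\le2$ we have

$$\omega\cdot\nabla_\omega P_b=\omega_1\partial_vP_b+2|\omega'|^2>0 .$$

Indeed, if $|\omega_1|>1/10$, then $\omega_1$ and $v$ have the same sign. Otherwise $|\omega'|^2\ge0.99$ and $|\omega_1\partial_vP_b|\le0.04$. As $P_b\le7$ and $\psi$ is radially nonincreasing, the expression in braces in (8) is radially nondecreasing on $|\omega|\ge1$.

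Starting from any point, first move $\omega$ radially into the unit ball, and then along a segment to $\omega^*$. By the previous paragraph and (11), $D_b$ does not increase. The term $(1-\zeta)|w|^\beta$ causes no difficulty, because $\omega^*=0$ when $\zeta<1$. Next move $u$ radially to $0$ along the graph of $w^*$. By (10), $D_b$ again does not increase. So every sublevel set of $D_b$ is path-connected.

**Decay.** For $|\omega|\le2$, the inequalities (11), $\beta\ge2$ and $\epsilon\ge h^\beta$ give

$$\epsilon\big(P_b(\omega)-P_b(\omega^*)\big)\ge c|w-w^*|^\beta .$$

For $|\omega|\ge1$, and also when $\zeta<1$, we have $|w|^\beta\ge c|w-w^*|^\beta$. Inserting these bounds into (8) yields

$$D_b(u,w)\ge A_b(u)+c|w-w^*(u)|^\beta .$$

Thus $M_b$ is the graph of $w^*$ over $U_b$, which is a smooth disc. By (7) and the Lipschitz bound on $w^*$, $D_b\ge c\operatorname{dist}(\cdot,M_b)^\beta$.

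**Thickness and separation.** For $x=(u,w)\in M_b$, the projection of $M_b\cap B(x,t)$ to $\mathbb R^m$ contains $U_b\cap B(u,ct)$. This has volume at least $ct^m$ for $t\le1$, which gives thickness. Projecting also gives (P2), by (7) and $e_1\in U_0$.

**Smoothness.** We split (9) into three terms.

- The fixed function $\Phi(D_*)$ is compactly supported and $1$-smooth, since $\beta\ge s$.
- The difference $\Phi(D_*+7\epsilon\zeta)-\Phi(D_*)=7\epsilon\zeta\int_0^1\Phi'(D_*+7t\epsilon\zeta)\,dt$ is $\epsilon$ times an $r$-smooth function. Its support has volume at most $Cr^m$.
- The last term of (9) is $\epsilon$ times an $(h/K)$-smooth function, since $h^\beta\le\epsilon$. Its support has volume at most $Cr^mh^{d-m}$.

Lemma 3 now gives

$$|g_b|_{s,p}\le C\big(1+\epsilon r^{m/p-s}+K^s\epsilon\,r^{m/p}h^{-\sigma}\big)\le C. \tag{12}$$

### D.4 Property (P3)

Here we do not condition on $\Omega$. By (9), the function $\bar g=g_b+\epsilon\zeta\psi(\omega)P_b$ is deterministic, does not depend on $b$, and is at least $1/2$ where $\zeta\psi(\omega)\ne0$. We apply Lemma 2 with

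$$g=2n\bar g/c_1,\qquad\phi_b=-\epsilon\,\zeta\,\psi(\omega)P_b/\bar g,\qquad\eta=14\epsilon,$$

setting $\phi_b=0$ where $\zeta\psi(\omega)=0$. The cells are the sets $Q_j=h(j+[0,1)^m)\times B(0,2h)$ that meet $\{\zeta\ne0\}$. So $N\le n^C$, and we may take $\mu=1+Cnh^d$.

On $Q_j$, the function $\phi_b$ depends only on the variables $\xi_i$ with $i\in j+\{0,1\}^m$. This gives condition 2. By (1),

$$k^2\eta^2\mu\le K^C\big(r^{2\beta}+nr^{1/\gamma}\big),$$

with $C$ independent of $C_1$. This tends to zero if $C_1$ is large.

It remains to check condition 3. Each value $\phi_b(x)$ is a linear combination, with deterministic coefficients, of $e^{\mathrm i\lambda\xi(u)}$ for $\lambda\in\{0,\pm1,\pm K\}$. The coefficients for $\lambda=\pm K$ carry the factor $(-1)^b\chi(u)$, and there is no other dependence on $b$.

Expand a product of at most $k$ values $\phi_b(x_i)$. A term can depend on $b$ only if an odd number of its frequencies $\lambda_i$ equal $\pm K$, each at a point with $\chi(u_i)\ne0$. For such a term write

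$$\sum_i\lambda_i\,\xi(u_i)=\sum_ja_j\xi_j .$$

The weights of $\xi(u_i)$ sum to one at those points, and to at most one elsewhere. Hence $|\sum_ja_j|\ge K-k$. At most $2^mk$ of the $a_j$ are nonzero, so one of them satisfies

$$|a_j|\ge\frac{K-k}{2^mk}>40k .$$

The characteristic function of $\xi_j$ vanishes at $a_j$. By independence, the term has expectation zero. This proves condition 3.

Lemma 2 bounds the total variation distance by $201\,n^C2^{-k}\to0$. This completes the main case.

### D.5 The remaining cases

If $\sigma>0$, the cases left are $m=0$, and $m\ge1$ with $p=\infty$ and $\beta=s$. Two deterministic hypotheses suffice, with $r=(n\log n)^{-\gamma}$. In both cases $g_0\ge1/2$ where $g_0\ne g_1$, and $\|g_1-g_0\|_2^2\le Cr^{1/\gamma}$. The $\chi^2$-divergence of the Poisson laws is then at most $\exp(Cnr^{1/\gamma})-1\to0$, which is (P3).

**Case $m=0$.** Let $h^\sigma=r^\beta$, so that $h\le r$. Put

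$$D_b(x)=\sum_{i=1}^d(|x_i|-2r)_+^\beta+r^\beta\Big(1-S\Big(\frac{x-bre_1}h\Big)\Big).$$

Then $M_b=\{bre_1\}$, and both terms are nonincreasing along segments directed to this point. Decay follows from the second term when $\|x\|_\infty\le4r$, using $\beta\ge2$, and from the first term otherwise. By Lemma 3, $|g_b|_{s,p}\le C(1+r^\beta h^{-\sigma})\le C$. Finally, $\|g_1-g_0\|_2^2\le Cr^{2\beta}h^d=Cr^{1/\gamma}$.

**Case $m\ge1$, $p=\infty$, $\beta=s$.** Here $1/\gamma=2\beta+d$. Put $D_b=(\rho_b)_+^\beta+|w|^\beta$, so that $M_b=U_b\times\{0\}$. Shrinking first $u$ and then $w$ to zero never increases $D_b$. Decay follows from (7) and $\rho_b(u,0)\le\rho_b(u,w)+|w|/2$. The difference $g_1-g_0$ is $r^\beta$ times an $r$-smooth function supported in $B(e_1,r)$. This gives both the smoothness bound and the $L^2$ bound.

**Case $\sigma\le0$.** Fix a small $r$, and let $h\to0$ with $n$ fixed. For $m=0$ use the construction just given. For $m\ge1$ use (8) with $K=1$, $\epsilon=4(2r)^\beta$ and $\xi\equiv0$. Since $h^{-\sigma}\le1$, properties (P1) and (P2) hold uniformly in $h$. Moreover $\|g_1-g_0\|_1\le Ch^{d-m}\to0$. So the laws of the two $n$-samples become arbitrarily close in total variation, and $\mathfrak R_n\ge cr$ for every $n$. $\square$

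## E Theorem 3

**(a)** Let $h\asymp n^{-1/(4d)}$ be the side of the histogram cubes, and let $\bar f$ be the function equal on each cube to the average of $f$. By the Vapnik–Chervonenkis inequality for boxes and the Borel–Cantelli lemma, almost surely for all large $n$,

$$\|\tilde f-\bar f\|_\infty\le n^{-1/5}\le\tau/2. \tag{13}$$

Since $f$ is uniformly continuous, $\|\tilde f-f\|_\infty\to0$, and so $\min_{\widetilde M}f\to f_M$. As $f$ vanishes at infinity, $\sup_{x\in\widetilde M}\operatorname{dist}(x,M)\to0$. This settles the case of a point.

Let $E_n=\{|f-\bar f|>\tau/2\}$. By (13), $\max\tilde f\le f_M+\tau$, and $\tilde f\ge f_M-\tau$ on $M\setminus E_n$. Hence

$$M\setminus E_n\subset\widetilde M. \tag{14}$$

We claim that $\mathcal H^m(E_n)\to0$. If $p=\infty$, then $f$ is Hölder and $E_n$ is eventually empty. If $p<\infty$, choose $p'\ge p$ with $s'=sp/p'<1$. Since $f$ is bounded,

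$$\|\Delta_y^\ell f\|_{p'}^{p'}\le C\|\Delta_y^\ell f\|_p^p\le C|y|^{s'p'}.$$

So $|f|_{s',p'}<\infty$ with $s'p'>d-m$. For $s'<1$ the projection in Lemma 1 is $\bar f$. The claim follows from that lemma, because $\tau$ decays more slowly than any power of $h$.

For fixed $t>0$, compactness of $M$ gives $\inf_{x\in M}\mathcal H^m(M\cap B(x,t))>0$. So for large $n$, none of the sets $M\cap B(x,t)$ lies inside $E_n$. By (14), $M\subset B(\widetilde M,t)$.

**(b)** For widths $h_i\in(0,1]$ to be chosen, define

$$g_j(u,w)=\psi(2u)S(w)+\sum_{i=1}^j2^{-i}\big(\psi(u)-\psi(2u)\big)S(w/h_i),\qquad0\le j\le\infty .$$

All terms are nonnegative and the series converges uniformly. By Lemma 3, the $i$-th term has seminorm at most $C2^{-i}h_i^{-\sigma}\le C2^{-i}$. So every $g_j$, including $g_\infty$, is continuous with $|g_j|_{s,p}\le C$.

Each $g_j$ is nonincreasing in $|w|$, and its maximum is attained only where $w=0$. Moreover

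$$g_j(u,0)=(1-2^{-j})\psi(u)+2^{-j}\psi(2u)$$

is nonincreasing in $|u|$. Thus $f_j=g_j/\int g_j$ is unimodal. Its modal-set is the disc of radius $1/2$ when $j<\infty$, and the disc of radius $1$ when $j=\infty$.

Fix an estimator, and suppose $h_1,\dots,h_j$ have been chosen. If the estimator is inconsistent at $f_j$, we are done. Otherwise choose $n_j$, larger than its predecessors, such that under $f_j$ the estimate from $n_j$ points is within $1/8$ of the smaller disc with probability at least $3/4$. Since $m<d$, we can then choose $h_{j+1}$ so small that

$$\|g_{j+1}-g_j\|_1\le2^{-j}/n_j. \tag{15}$$

It follows that $n_j\|f_\infty-f_j\|_1\to0$. Under $f_\infty$, the estimate from $n_j$ points therefore has error at least $3/8$ with probability at least $3/4-o(1)$. $\square$

## F Theorem 4

**(a)** By [20], the restrictions to compact boxes of the functions in a quasi-analytic class of this kind generate a polynomially bounded o-minimal structure. Cover $M$ by the interiors of finitely many boxes on which $f$ belongs to the class. Then $M$, and the restriction of $f$ to these boxes, are definable. We use three standard consequences.

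1. *Łojasiewicz inequality* [22]: $f_M-f(x)\ge c\operatorname{dist}(x,M)^\beta$ near $M$, for some $c,\beta>0$.
2. *Covering numbers* [23]: the Hausdorff dimension $m$ of $M$ is an integer, and $\mathcal N(M,t)\asymp t^{-m}$ as $t\to0$.
3. *Neighborhoods* (by triangulation of the definable function $\operatorname{dist}(\cdot,M)$ [24]): the inclusion $M\subset B(M,t)$ is a homotopy equivalence for all small $t$.

Since $f$ is Lipschitz near $M$, the set $E_n$ eventually misses $M$. Then (14) gives $M\subset\widetilde M$, and $\max\tilde f\ge f_M-\tau$. By (13), every cube of $\widetilde M$ contains a point where $f\ge f_M-4\tau$. By fact 1, $\widetilde M$ lies within $C\tau^{1/\beta}+\sqrt d\,h=o(t_n)$ of $M$. So almost surely, for all large $n$,

$$M\subset\widetilde M\subset B(M,t_n)\subset B(\widetilde M,t_n)\subset B(M,2t_n).$$

These inclusions give $\mathcal N(M,2t_n)\le\mathcal N(\widetilde M,2t_n)\le\mathcal N(M,t_n)$. By fact 2, $\tilde m=m$ eventually.

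Let $b_i$ be the $i$-th Betti number of $M$. The map $H_i(\widetilde M)\to H_i(B(\widetilde M,t_n))$ factors through $H_i(B(M,t_n))$, which has dimension $b_i$ by fact 3. Conversely, the isomorphism $H_i(M)\to H_i(B(M,2t_n))$ factors through this map. Its rank is therefore $b_i$.

**(b)** We use the classical construction of cutoff functions by repeated convolution [25, §1.3]. The numbers $W_{j-1}/(jW_j)$ are summable. So there are $a_j>0$ with $\sum_ja_j=1/2$ and $a_j\,jW_j/W_{j-1}\to\infty$. Let $\psi_W$ be the indicator of $B(0,3/2)$ convolved with the uniform distributions on all the balls $B(0,a_j)$.

This function is radial and nonincreasing. It equals $1$ exactly on $B(0,1)$ and has support $B(0,2)$. Placing one derivative on each of the first $j$ factors gives $|\partial^\alpha\psi_W|\le d^j/(a_1\cdots a_j)$ for $|\alpha|=j$. Hence every translate and dilate $G$ of $\psi_W$ has finite norm

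$$\|G\|_W=\sup_\alpha\frac{\|\partial^\alpha G\|_\infty}{|\alpha|!\,W_{|\alpha|}} .$$

Let $\Theta(x)=\psi_W(x)-\tfrac12\psi_W(16(x-e_1/2))$. Each set $\{\Theta\ge\lambda\}$, $0<\lambda\le1$, is a ball, possibly with a smaller open ball removed from its interior. It is connected because $d\ge2$. The top set $\{\Theta=1\}$ has such a hole and contains $B(0,1/4)$.

For positive weights $\delta_i$ with $\delta_i\|\Theta(8^i\cdot)\|_W\le2^{-i}$, put

$$g_j(x)=\sum_{i=0}^j\delta_i\,\Theta(8^ix),\qquad0\le j\le\infty .$$

Each term is supported in the top set of the previous one. So every level set of $g_j$ is a dilate of a level set of $\Theta$, apart from the top set $\{0\}$ of $g_\infty$. Thus $f_j=g_j/\int g_j$ belongs to $\mathcal U_W$ for all $j\le\infty$.

For $j<\infty$ the modal-set has dimension $d$ and $b_{d-1}=1$. For $j=\infty$ it is a point, with dimension $0$ and $b_{d-1}=0$.

Fix an estimator of either quantity and argue as in Appendix E. If it is inconsistent at some $f_j$, we are done. Otherwise choose increasing $n_j$ at which its error under $f_j$ is below $1/2$ with probability at least $3/4$, and take each $\delta_{j+1}$ small enough that (15) holds. Under $f_\infty$, its error at sample size $n_j$ is then at least $1/2$ with probability at least $3/4-o(1)$. $\square$
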